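\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\hypersetup{colorlinks=true}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\on}{\textit{on}}
\newcommand{\off}{\textit{off}}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\ON}{\mathrm{ON}}

\begin{document}

\title{Public Service Advertising in Covering Games\\
with Sets of Bounded Size: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the public service advertising model, a central authority proposes a joint
strategy $s^{ad}$, each agent independently follows it for a while with
probability $\alpha$, and then all agents best respond. Balcan, Krehbiel,
Piliouras and Shin studied this model for covering games in which $\alpha$ and
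the maximum set size are constants, and costs and weights lie between positive
constants. They proved that the resulting equilibrium has expected cost
$O(\cost(s^{ad}))$ in vertex cover games and $O(\Delta_2)\cdot\cost(s^{ad})^2$ in
set cover games, where $\Delta_2$ is the largest number of sets shared by two
agents.

We prove their theorem by one short induction on the set size, using only
Markov's inequality and the union bound. Under the same assumptions, the proof
gives more: the expected cost is $O(\cost(s^{ad}))$ in set cover games as well,
with no dependence on $\Delta_2$ and with an exponential tail.
\end{abstract}

\section{Introduction}

When a covering problem is left to agents who each minimize their own cost, they
may settle on a very expensive solution. Balcan, Krehbiel, Piliouras and
Shin~\cite{BKPS} showed that advice helps, even if it reaches only a random
fraction of the agents and is followed only temporarily. This paper gives a
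simpler proof of their main theorem, and the proof yields a better bound.

\paragraph{Game.} The agents are the elements of a weighted set system. An agent
can be \on, at a fixed personal cost, and then covers all sets that contain her.
Otherwise she is \off\ and pays for those of her sets that nobody covers. We write
$k$ for the maximum set size (called $F_{\max}$ in~\cite{BKPS}), so vertex cover
games have $k=2$.

\paragraph{Equilibrium quality and dynamics model.} Already on a star with $n$
vertices, an equilibrium can cost $\Omega(n)$ times the optimal social cost $OPT$.
The public service advertising (PSA) model of Balcan, Blum and Mansour~\cite{BBM}
aims to steer play away from such states. Each agent independently adopts an
advertised strategy $s^{ad}$ with probability $\alpha$ and holds it until the
others reach an equilibrium. Everyone then best responds, ending in an equilibrium
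$s''$. For constant $\alpha$, and costs and weights between positive constants, the
main theorem of~\cite{BKPS} (Theorem~2 there) states that for every $s^{ad}$,
\begin{equation}\label{eq:old}
\E[\cost(s'')]\le
\begin{cases}
O(1)\cdot\cost(s^{ad}) & \text{if } k=2,\\
O(\Delta_2)\cdot\cost(s^{ad})^2 & \text{if } k=O(1).
\end{cases}
\end{equation}
Here $\Delta_2\ge1$ is the largest number of sets shared by two
agents.\footnote{If all sets are singletons, $\Delta_2$ must be read as $1$.}

\paragraph{Our results.} Assume, as in \eqref{eq:old}, that $\alpha$ and $k$ are
constants and that costs and weights lie between positive constants. We prove the
following in the PSA model.
\begin{itemize}
\item[R1.] For every $s^{ad}$, we have $\E[\cost(s'')]=O(\cost(s^{ad}))$. This
implies both cases of \eqref{eq:old}.
\item[R2.] For every $s^{ad}$ and $t\ge0$, we have $\cost(s'')=O(\cost(s^{ad})+t)$
with probability at least $1-2^{-t}$.
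\item[R3.] For some $s^{ad}$ computable in polynomial time, $\cost(s'')$ is $O(OPT)$
in expectation and $O(OPT+\log n)$ with probability at least $1-1/n$. The
corresponding bounds for set cover games in \cite[Corollaries~3 and~5]{BKPS} are
$O(\Delta_2)\cdot OPT^2$ and $O(\Delta_2\log n)\cdot OPT$.
\end{itemize}

The proof in~\cite{BKPS} counts the sets that the advertised \on\ agents fail to
cover. It treats separately the sets with no such agent, with one, and with
several. The second class needs a large disjoint subfamily at each agent, whose
size is controlled by $\Delta_2$, and an estimate for binomial sums that is proved
in an appendix. The third class is handled by counting pairs of agents, which
produces the square in \eqref{eq:old}.

We need no classification of sets, no pair count and no binomial sums. Guess the
actions of a small group of agents, and consider the sets that they leave
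uncovered. If many of these sets are disjoint outside the group, then the guess is
very unlikely to be right, because the advice would leave too many sets uncovered.
If not, a few more agents meet all of them, and we guess the actions of those
agents too. After $k$ rounds there is nothing left to guess.

\paragraph{Related work.} The closest work is~\cite{BKPS}, which has a journal
version~\cite{BKPSj}; our comparisons and statement numbers refer to the arXiv
version. We take from it the potential function argument for the last phase, the
two observations in Lemma~\ref{lem:eq}, and the use of disjoint sets to obtain
independent events. All of these are proved again below. Advertising has also been
analyzed for cost sharing and party affiliation games~\cite{BBM,BBM2} and for
network creation games~\cite{DZ}. Piliouras, Valla and V\'egh~\cite{PVV} avoid bad
equilibria in another way, by designing a different covering game whose price of
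anarchy is $k$.

The alternative behind our induction, that a set system has either many disjoint
sets or a small hitting set, comes from the proof of the sunflower lemma of
Erd\H{o}s and Rado~\cite{ER}. Sunflowers are a familiar tool for studying minimal
hitting sets; see for example~\cite{AKB}. Taking a union bound over a short
description of a solution is also the guiding idea of the container
method~\cite{BMS,ST}. We use no theorem from these papers.

\section{Preliminaries}

\subsection{Covering Game}

A covering game consists of agents $[n]$, a nonempty family $\F$ of nonempty
subsets of $[n]$ with maximum size $k$, costs $c_i>0$ for $i\in[n]$, and weights
$w_\sigma>0$ for $\sigma\in\F$. We write $c(\cdot)$ and $w(\cdot)$ for total cost and
total weight. Given a state $s\in\{\on,\off\,\}^n$, let $\ON(s)$ be the set of \on\
agents, and let $\F^u(s)$ be the family of \emph{uncovered} sets, those disjoint
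from $\ON(s)$. Agent $i$ pays $c_i$ if she is \on, and the total weight of the
uncovered sets containing her if she is \off. The social cost is the sum of these
payments,
\[
\cost(s)=c(\ON(s))+\sum_{\sigma\in\F^u(s)}|\sigma|\,w_\sigma,
\qquad\text{and}\qquad OPT=\min_s\cost(s).
\]
Let $c_{\max}$ and $c_{\min}$ be the largest and smallest costs, let $w_{\min}$ be the
smallest weight, and put $\mu=\min\{c_{\min},w_{\min}\}$. In any state, every set,
covered or not, has a member who pays at least $\mu$. In particular
$\cost(s)\ge\mu$ for all $s$.

\paragraph{Best response convergence.} In best response dynamics, agents switch
one at a time, each strictly lowering her own payment. A Nash equilibrium is a
state in which no such switch exists. A switch changes the potential
$\Phi(s)=c(\ON(s))+w(\F^u(s))$ by the same amount as the mover's payment. So the
dynamics decrease $\Phi$ and terminate. Moreover,
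\begin{equation}\label{eq:phi}
\Phi(s)\le\cost(s)\le k\,\Phi(s).
\end{equation}

\subsection{Optimization}

The standard maximal matching algorithm supplies a good strategy to advertise. We
need it only for R3.

\begin{lemma}\label{lem:alg}
A state $s$ with $\cost(s)\le (k\,c_{\max}/\mu)\cdot OPT$ can be found in polynomial
time.
\end{lemma}
\begin{proof}
Greedily choose a maximal collection of pairwise disjoint sets, say $m$ of them,
and turn \on\ exactly their members. This covers every set, at cost at most
$k\,c_{\max}m$. In an optimal state each of the $m$ sets has a member paying at
least $\mu$, so $OPT\ge\mu m$.
\end{proof}

\section{Public Service Advertising}

Fix an advertised state $s^{ad}$ and $\alpha\in(0,1)$. From an arbitrary initial
state, the PSA model~\cite{BBM} runs in two phases.
\begin{itemize}
\item[\bf 1:] Each agent is \emph{receptive} with probability $\alpha$, independently
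of the others. Every receptive agent $i$ is held at $s^{ad}_i$, while the remaining
agents follow best response dynamics until none of them can improve. The state
reached is $s'$.
\item[\bf 2:] The receptive agents are released, and best response dynamics lead
from $s'$ to a Nash equilibrium $s''$.
\end{itemize}
The order of moves is arbitrary, and it may depend on the set of receptive agents.

\subsection{Effect of Advertising in PSA}

We state the main theorem with explicit constants. Put
\[
Q=1+4k\alpha^{-k}\qquad\text{and}\qquad C=2k\,Q^k\,c_{\max}/\mu .
\]

\begin{theorem}\label{thm:main}
In the PSA model, for every covering game, every $s^{ad}$ and every $t\ge0$,
\[
\Pr\big[\cost(s'')>C\,(\cost(s^{ad})+\mu t)\big]\le2^{-t}
\qquad\text{and}\qquad
\E[\cost(s'')]\le 3C\cdot\cost(s^{ad}).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose that $\alpha$ and $k$ are constants, and that costs and weights lie between
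positive constants. Then R1, R2, R3 and both cases of \eqref{eq:old} hold.
\end{corollary}
\begin{proof}
Here $C=O(1)$ and $\mu=\Theta(1)$, which gives R1 and R2. Since $\Delta_2\ge1$ and
$\cost(s^{ad})\ge\mu$, R1 implies \eqref{eq:old}. For R3, advertise the state from
Lemma~\ref{lem:alg} and take $t=\log_2 n$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Let
\[
L=\ON(s^{ad}),\qquad S=\ON(s'),\qquad b=\cost(s^{ad})/\mu .
\]
Of these, only $S$ is random, and $|L|\le b$. The first lemma records all that we
use about the state $s'$, and the second shows that $S$ is unlikely to be large.

\begin{lemma}\label{lem:eq}
The following hold in every outcome of Phase~1.
\begin{itemize}
\item[(a)] The sets disjoint from $S$ have total weight at most $\cost(s^{ad})$, so
there are at most $b$ of them.
\item[(b)] Every $i\in S\setminus L$ is non-receptive, and $\sigma\cap S=\{i\}$ for
some $\sigma\in\F$.
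\end{itemize}
\end{lemma}
\begin{proof}
An agent whose actions in $s'$ and $s^{ad}$ differ is non-receptive, and so cannot
improve in $s'$. For $i\in S\setminus L$ this gives (b), since without such a set
$\sigma$ she could turn \off\ and pay nothing. For $i\in L\setminus S$ it shows that
the uncovered sets containing $i$ weigh at most $c_i$ in total. A set disjoint from
$S$ either contains an agent of $L\setminus S$ or is disjoint from $L$. Hence
$w(\F^u(s'))\le c(L)+w(\F^u(s^{ad}))\le\cost(s^{ad})$.
\end{proof}

In the next lemma, $K$ is the group of agents whose actions have been guessed, and
$T$ consists of those guessed to be \on. Neither is random.

\begin{lemma}\label{lem:key}
Fix $T\subseteq K\subseteq[n]$ with $L\subseteq K$, and an integer $j\ge0$. Suppose
that every $\sigma\in\F$ disjoint from $T$ has at most $j$ members outside $K$. Then
for every real $x\ge\max\{b,|K|\}$,
\[
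\Pr\big[\,S\cap K=T\ \text{ and }\ |S|>Q^jx\,\big]\le2^{-x}.
\]
\end{lemma}
\begin{proof}
We use induction on $j$. Let $j=0$ and suppose $S\cap K=T$. If there were an agent
$i\in S\setminus K$, her set from Lemma~\ref{lem:eq}(b) would be disjoint from $T$
and have a member outside $K$. So $S\subseteq K$ and $|S|\le x$, and the event is
empty.

Now let $j\ge1$. Among the sets disjoint from $T$, fix a maximal collection
$\sigma_1,\dots,\sigma_m$ whose \emph{remainders} $\sigma_h\setminus K$ are nonempty
and pairwise disjoint.

\smallskip\noindent\emph{Case 1: $m\ge4x\alpha^{-k}$.} Let $X$ count the remainders
in which every agent is receptive. The remainders have this property
independently, each with probability at least $\alpha^k$. If $S\cap K=T$, then each
$\sigma_h$ counted by $X$ is disjoint from $S$, because it misses $T$ and receptive
agents outside $L$ are \off. In that case $X\le b\le x$ by Lemma~\ref{lem:eq}(a).
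Markov's inequality now gives
\[
\Pr[S\cap K=T]\le\Pr[X\le x]\le2^x\,\E\big[2^{-X}\big]
\le2^x(1-\alpha^k/2)^m\le2^xe^{-2x}\le2^{-x}.
\]

\noindent\emph{Case 2: $m<4x\alpha^{-k}$.} Let
$K'=K\cup\sigma_1\cup\dots\cup\sigma_m$. Then $|K'\setminus K|\le km\le(Q-1)x$, so
$|K'|\le Qx$. By maximality, every set disjoint from $T$ either lies in $K$ or meets
$K'\setminus K$, so it has at most $j-1$ members outside $K'$. Thus for each
$T'\subseteq K'$ with $T'\cap K=T$, the induction hypothesis applies to $T'$ and
$K'$ with $Qx$ in place of $x$, and it gives
\[
\Pr\big[\,S\cap K'=T'\ \text{ and }\ |S|>Q^{j}x\,\big]\le2^{-Qx}.
\]
There are at most $2^{(Q-1)x}$ such sets $T'$, and summing over them gives the bound
$2^{-x}$.
\end{proof}

To finish, apply Lemma~\ref{lem:key} with $K=L$, $j=k$ and $x=b+t$, and sum over the
at most $2^b$ subsets $T$ of $L$. With probability at least $1-2^{-t}$ we get
$|S|\le Q^k(b+t)$. Phase~2 does not increase $\Phi$, so in that event
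\eqref{eq:phi} and Lemma~\ref{lem:eq}(a) give
\[
\cost(s'')\le k\,\Phi(s')\le k\,\big(c_{\max}|S|+\mu b\big)
\le 2k\,c_{\max}Q^k(b+t)=C\,(\cost(s^{ad})+\mu t).
\]
This is the tail bound. Integrating it over $t$ yields
$\E[\cost(s'')]\le C\,(\cost(s^{ad})+\mu/\ln2)\le3C\cdot\cost(s^{ad})$, since
$\mu\le\cost(s^{ad})$. \qed

\subsection{Extension to Unbounded Costs and Weights}

Theorem~\ref{thm:main} allows arbitrary positive costs and weights. Since
$c_{\max}/\mu$ is the larger of $c_{\max}/c_{\min}$ and $c_{\max}/w_{\min}$, for
constant $\alpha$ and $k$ it implies
\[
\E[\cost(s'')]\le
O\big(\lceil c_{\max}/w_{\min}\rceil\cdot c_{\max}/c_{\min}\big)\cdot\cost(s^{ad}).
\]
This is the bound that \cite[Theorem~10]{BKPS} gives for $k=2$.

\section{Extension to Packing Games}

In the packing game of~\cite{BKPS}, an \off\ agent $i$ pays $c_i$, and an \on\ agent
pays the weight of those of her sets in which all members are \on. As observed
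there, exchanging the names of the two actions turns this into a covering game with
the same payments. Theorem~\ref{thm:main} and Corollary~\ref{cor:main} therefore hold
for the social cost of packing games too.

\section{Conclusions}

The main theorem of~\cite{BKPS} follows from two facts about the end of Phase~1: few
sets are uncovered, and each agent who is \on\ against the advice is the only \on\
member of some set. For constant $\alpha$ and $k$, and costs and weights between
positive constants, one induction turns these facts into a linear bound on the
expected cost. We have not optimized the factor $Q^k$, which for fixed $k$ grows
like $\alpha^{-k^2}$ as $\alpha\to0$.

Two further results of~\cite{BKPS} are not reproved here. Their Theorem~4 gives cost
$O(\cost(s^{ad}))$ with probability $1-1/n$ for specially structured advice. R2 gives
this for all advice of cost $\Omega(\log n)$, but not for cheaper advice. Their
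Theorem~11 concerns the learn-then-decide model of~\cite{BBM2}. There the agents who
finally follow the advice are chosen arbitrarily, so the independence used in
Lemma~\ref{lem:key} is not available.

\begin{thebibliography}{10}

\bibitem{AKB} I.~Amburg, J.~Kleinberg, and A.~R. Benson.
Planted hitting set recovery in hypergraphs. arXiv:1905.05839, 2019.

\bibitem{BBM} M.-F. Balcan, A.~Blum, and Y.~Mansour.
Improved equilibria via public service advertising. In \emph{Proc.\ SODA}, 2009.

\bibitem{BBM2} M.-F. Balcan, A.~Blum, and Y.~Mansour.
Circumventing the price of anarchy: Leading dynamics to good behavior.
\emph{SIAM J. Comput.}, 42(1):230--264, 2013.

\bibitem{BKPS} M.-F. Balcan, S.~Krehbiel, G.~Piliouras, and J.~Shin.
Near optimality in covering and packing games by exposing global information.
arXiv:1109.3606, 2011.

\bibitem{BKPSj} M.-F. Balcan, S.~Krehbiel, G.~Piliouras, and J.~Shin.
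Near-optimality in covering games by exposing global information.
\emph{ACM Trans. Econ. Comput.}, 2014. doi:10.1145/2597890.

\bibitem{BMS} J.~Balogh, R.~Morris, and W.~Samotij.
Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.}, 28:669--709, 2015.

\bibitem{DZ} E.~D. Demaine and M.~Zadimoghaddam.
Constant price of anarchy in network-creation games via public-service advertising.
\emph{Internet Math.}, 8, 2012.

\bibitem{ER} P.~Erd\H{o}s and R.~Rado.
Intersection theorems for systems of sets.
\emph{J. London Math. Soc.}, 35:85--90, 1960.

\bibitem{PVV} G.~Piliouras, T.~Valla, and L.~A. V\'egh.
LP-based covering games with low price of anarchy. arXiv:1203.0050, 2012.

\bibitem{ST} D.~Saxton and A.~Thomason.
Hypergraph containers. \emph{Invent. Math.}, 201:925--992, 2015.

\end{thebibliography}

\end{document}
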